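# Stability Regions That Admit a Routh–Hurwitz Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal D$ be a semialgebraic region of the Riemann sphere bounded by finitely many disjoint Jordan curves. We determine when $\mathcal D$-stability of polynomials and polynomial matrices is equivalent, as in the Routh–Hurwitz test, to finitely many simultaneous polynomial inequalities in the coefficients. Such criteria exist in every degree if and only if no two points of $\mathcal D$ are Schwarz reflections of each other in the algebraic boundary curve. If this condition fails, there is no criterion even for complex quadratics. If it holds, $2m$ inequalities suffice in degree $m$. For these regions and this notion of criterion, this answers the question of Kalman, Gutman and Jury on the largest class of root-clustering regions. The general proof is not constructive. An explicit form of test is given for bounded regions with non-singular boundary that satisfy the condition strictly.

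**Keywords**

$\mathcal D$-stability, Root Clustering, Polynomial Matrix, Basic Semialgebraic Set.

## 1 Introduction

The tests of Routh–Hurwitz, Schur–Cohn and Hermite–Fujiwara share one form: a polynomial is stable exactly when certain polynomials in its coefficients are all positive. They involve no case distinctions and no auxiliary unknowns, so they serve directly as design constraints. This paper asks which stability regions $\mathcal D$ have a test of this form.

Kalman [15] gave a criterion for a class of algebraic regions containing disks and half-planes, and raised the question of how far it extends, see also [14]. Gutman and Jury [11] posed the problem of finding the largest class of regions with an algebraic criterion. The closest earlier results are of three kinds.

- Sufficient conditions. The transformable regions of [11], and their variants in [10], have criteria based on composite matrices. A weaker non-vanishing condition gives a guardian map [18], which detects the boundary of the stable set but does not decide membership.
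- Tests with auxiliary unknowns. These include Lyapunov inequalities for LMI regions [7] and moment conditions [16]. Henrion, Bachelier and Šebek [12] gave an LMI test for polynomial matrices that covers non-convex regions and unions.
- Geometry of the stable set. It is always semialgebraic [2], that is, a finite union of solution sets of systems of inequalities. Its topology is described in [20].

Our starting point is [12], whose authors note the lack of a unified extension of the classical tests to polynomial matrices and turn to LMIs instead. Matrix extensions for half-planes can be found in [17, 21]. For the unions considered in [12], however, no classical test seems to be available even for scalar polynomials. To our knowledge, no necessary and sufficient condition for the existence of such a test has been given.

For semialgebraic regions bounded by disjoint Jordan curves we prove the following.

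- Criteria exist in all degrees if and only if $\mathcal D$ is *mirror-free*, meaning that it contains no pair of points related by reflection in its algebraic boundary.
- Complex quadratics already decide the matter, for polynomials and polynomial matrices of every size.
- In a mirror-free region, $2m$ inequalities suffice in degree $m$. If the region is also bounded with non-singular boundary, the least number of strict inequalities is $m$ or $m+1$.

For example, a union of two separated disks has no criterion, whereas a union of two distant copies of a non-circular ellipse has one.

Section 2 states the problem and Section 3 describes the regions. The main result is proved in Section 4. Necessity adapts the parity argument of Łojasiewicz's example [4], and sufficiency rests on Bröcker's fan criterion [3, 6]. Section 5 gives examples and Section 6 concludes.

**Notations:** $i=\sqrt{-1}$, and $\bar z$ is the conjugate of $z$. The closure and boundary of $\mathcal D$ are $\operatorname{cl}\mathcal D$ and $\partial\mathcal D$. For a holomorphic function $\phi$, we put $\phi^\#(z)=\overline{\phi(\bar z)}$.

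## 2 Problem Statement

A non-zero complex polynomial
$$p(s)=p_0+p_1s+\dots+p_ms^m$$
has $m$ zeros on the Riemann sphere, $m-\deg p$ of them at infinity. It is *$\mathcal D$-stable* if they all lie in $\mathcal D$. An $n\times n$ polynomial matrix $A(s)=A_0+\dots+A_ds^d$ is $\mathcal D$-stable if $\det A(s)$ is, with $m=nd$.

A *criterion in degree $m$* is a finite list of polynomial inequalities, strict or not, in the real and imaginary parts of the $p_l$, which hold simultaneously if and only if $p$ is $\mathcal D$-stable. By taking minors, this includes every test $H(p)\succ0$ or $H(p)\succeq0$ with a Hermitian matrix $H$ depending polynomially on these variables.

We seek the regions that have a criterion in every degree.

## 3 Stability Regions

A *region* is a non-empty proper semialgebraic subset of the sphere that equals the interior of its closure. It need not be connected. At each boundary point an even number of boundary half-branches meet. We call them *edges*, and call the point a *pinch point* if there are more than two. A region has no pinch points exactly when its boundary consists of disjoint Jordan curves.

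### 3.1 Mirror Images

Let $P(x,y)$ be the square-free real polynomial defining the Zariski closure of $\partial\mathcal D\cap\mathbb C$. Put
$$f(z,w)=P\Big(\frac{z+w}{2},\frac{z-w}{2i}\Big),\qquad X=\{(z,w)\in\mathbb C^2: f(z,w)=0\}.$$
Each irreducible component of $X$ contains the points $(z,\bar z)$ of a boundary arc. It is therefore invariant under $(z,w)\mapsto(\bar w,\bar z)$, and neither coordinate is constant on it.

Points $\lambda,\nu\in\mathbb C$, possibly equal, are *mirror images* if $f(\lambda,\bar\nu)=0$. This symmetric relation is Schwarz reflection [8] with all its branches included. For a line or a circle it is the usual reflection. The region is *mirror-free* if
$$f(\lambda,\bar\nu)\neq0\quad\text{for all }\lambda,\nu\in\mathcal D\cap\mathbb C. \tag{1}$$
Since $\mathcal D$ is open, ignoring finitely many points of $X$ does not affect (1). Hence (1) is invariant under Möbius transformations. So are the existence and length of criteria, because these transformations act linearly on $(p_0,\dots,p_m)$.

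**Lemma 1** *If $\mathcal D$ is mirror-free and $\lambda,\nu\in\operatorname{cl}\mathcal D$ are mirror images, then both lie on $\partial\mathcal D$.*

**Proof** Suppose $\lambda\in\mathcal D$. The projection $(z,w)\mapsto w$ is open on $X$. So the points of $\mathcal D$ near $\nu$ have mirror images near $\lambda$, contrary to (1). □

### 3.2 Relation to Known Classes

In the terminology of [11], and up to sign, a region $\{\varphi(z,\bar z)>0\}$ is transformable if $\operatorname{Re}\varphi(\lambda,\bar\nu)>0$ for all its points $\lambda,\nu$. Since $f$ divides $\varphi$, such a region is mirror-free.

An LMI region $\{L+Mz+M^*\bar z\prec0\}$ is also mirror-free. Indeed, $f$ divides $\det(L+Mz+M^*w)$, and the Hermitian part of $L+M\lambda+M^*\bar\nu$ is the defining matrix at $(\lambda+\nu)/2$.

Non-vanishing conditions like (1) are not new. They occur in connection with generalized Lyapunov equations [10] and guardian maps [18]. Our contribution is to show that (1) characterizes the existence of criteria.

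## 4 Characterization of the Regions

Section 4.1 proves that (1) is necessary. Section 4.2 reduces sufficiency to a statement about a field with four complex conjugations, which is proved in Sections 4.3 and 4.4. The main result follows in Section 4.5, and Section 4.6 refines it for non-singular boundaries.

### 4.1 Necessity

**Lemma 2** *Suppose that $\mathcal D$ is not mirror-free. Then every finite system of polynomial inequalities satisfied by all $\mathcal D$-stable monic quadratics is also satisfied by a monic quadratic with no zero in $\operatorname{cl}\mathcal D$.*

**Proof** Let $X_1$ be a component of $X$ through $(\lambda,\bar\nu)$, where $\lambda,\nu\in\mathcal D$. Choose two disjoint regular boundary arcs $\gamma_1,\gamma_2$ belonging to $X_1$. Consider two families of quadratics $p$:

- type I: $(s-z_1)(s-z_2)$ with $z_1\in\gamma_1$, $z_2\in\gamma_2$;
- type II: $(s-z)(s-\bar w)$ with $(z,w)\in X_1$ near $(\lambda,\bar\nu)$.

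Those of type II are interior points of the stable set. For a polynomial $e$ of degree at most one and real $t$, the zeros of $p+te$ have initial velocities $-e(z_l)/p'(z_l)$. After shortening the arcs, we can therefore fix $e$ so that, for each $p$ of type I, both zeros enter $\mathcal D$ for small $t>0$ and leave $\operatorname{cl}\mathcal D$ for small $t<0$.

Let $g>0$ or $g\ge0$ be one of the inequalities, and write $g(p+te)=\sum_l g_l(p)t^l$. In terms of the zeros of $p$,
$$g_l(p)=G_l(z_1,\bar z_1,z_2,\bar z_2),$$
where the polynomial $G_l(z_1,w_1,z_2,w_2)$ is symmetric in $z_1,z_2$ and, separately, in $w_1,w_2$. For type II, this symmetry gives $g_l(p)=G_l(z,w,\bar w,\bar z)$.

Both types thus correspond to subsets of the irreducible surface $X_1\times X_1$, and both subsets are Zariski dense. The first is a product of infinite sets. The second contains a set of the form $\{(u,\bar u)\}$ in local holomorphic coordinates.

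If every $G_l$ vanishes on the surface, then $g(p+te)=0$ for all $t$ and all $p$ of type I. Otherwise, let $l$ be the first index for which $G_l$ does not. At a generic $p$ of type II we have $g_l(p)\ne0$, and $g(p+te)\geq0$ for small $t$ of both signs. So $l$ is even.

In either case, at a generic $p$ of type I, the sign of $g(p+te)$ is the same for small $t>0$ and small $t<0$. Choose $p$ generic for all the inequalities. The system holds for small $t>0$, hence for small $t<0$. □

### 4.2 Reduction to Four Conjugations

In Sections 4.2–4.4, $\mathcal D$ is mirror-free and, after a Möbius transformation, bounded.

Let $S\subset\mathbb R^N$ be semialgebraic, and let $K_0$ be any field generated over $\mathbb R$ by the coordinates of a point $x\in K_0^N$. An ordering of $K_0$ *lies in* $S$ if, under it, $x$ satisfies the sign conditions defining $S$. A *fan* is a set of orderings of $K_0$, viewed as sign functions, that is closed under products of three. We use two known results.

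**Fact A** (Bröcker, Scheiderer [3, 6, 19]). *Let $S$ be open and disjoint from the Zariski closure of its boundary. Suppose that no four-element fan of any such field has exactly three elements in $S$. Then $S$ is defined by $N$ simultaneous strict polynomial inequalities. Moreover, $q\ge1$ inequalities suffice if every finite fan meeting $S$ has at least the fraction $2^{-q}$ of its elements in $S$.*

**Fact B** (Bröcker, see [1, 3]). *For each fan there is a valuation, compatible with all its orderings, such that they induce at most two orderings on the residue field.*

Until the end of Section 4.4, $|\cdot|$ denotes a valuation, written multiplicatively. Compatibility means that $0<a<b$ implies $|a|\le|b|$. We write $\operatorname{res}a$ for the residue of $a$, $o(r)$ for an element of value less than $r$, and $a\approx b$ for $|a-b|<|a|$. The valuation theory used is in [9].

**Lemma 3** *Let $\{\alpha_1,\dots,\alpha_4\}$ be a four-element fan of $K_0$, and let $K\supset\mathbb C$ be an algebraic closure of $K_0$. After reordering $\alpha_1,\alpha_2,\alpha_3$, there are a non-trivial valuation of $K$, trivial on $\mathbb C$, and value-preserving involutions $c_1,\dots,c_4$ of $K$ over $K_0$ such that:*

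1. *the fixed field $R_j$ of $c_j$ is real closed, and its ordering extends $\alpha_j$ and is compatible with the valuation;*
2. *$c_1c_2=c_3c_4=:\tau$, and $\tau$ acts trivially on the residue field $\kappa$ of $K$.*

**Proof** Take the valuation of Fact B and extend it to $K$. Since $\alpha_1\alpha_2=\alpha_3\alpha_4$, we may assume that $\alpha_1,\alpha_2$ induce the same residue ordering, and so do $\alpha_3,\alpha_4$. Then $\alpha_1\alpha_2(a)$ depends only on $|a|$.

The orderings extend to the henselization of $K_0$ in $K$. Let $c_1,c_3$ be the conjugations of its real closures for $\alpha_1,\alpha_3$. The inertia group $T$ is isomorphic to the group of characters of $|K^\times|/|K_0^\times|$, with $\tau$ corresponding to $|b|\mapsto\operatorname{res}(\tau b/b)$. Characters of subgroups extend, so some $\tau\in T$ satisfies $\tau\sqrt a=\alpha_1\alpha_2(a)\sqrt a$ for all $a\in K_0^\times$.

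Both $c_1$ and $c_3$ invert roots of unity, so they conjugate $\tau$ to $\tau^{-1}$. Thus $c_2=c_1\tau$ and $c_4=c_3\tau$ are involutions. The sign of $a\in R_j^\times$ is $c_j\sqrt a/\sqrt a$, so they induce $\alpha_2$ and $\alpha_4$. Each $R_j$ is henselian, which gives compatibility. □

For a value $r>0$, let $\chi(r)=\operatorname{res}(\tau b/b)$, where $|b|^2=r$. This is a root of unity, and $\chi$ is multiplicative. If $a\in R_1$ and $a'\in R_2$ both have value $r$, then
$$\chi(r)\operatorname{res}(a'/a)\ \text{ is real, with sign }\operatorname{sign}(a)\operatorname{sign}(a'). \tag{2}$$
Indeed, put $u=\operatorname{res}(\sqrt{a'}/\sqrt a)$. Applying $\tau=c_1c_2$ to $\sqrt{a'}$ gives $\chi(r)u^2=\operatorname{sign}(a)\operatorname{sign}(a')\,u\,c_1u$. The same rule holds for $R_3,R_4$. In particular, on $K_1=R_1\cap\dots\cap R_4$,
$$\text{the product of the four signs of a non-zero element is }1. \tag{3}$$

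Each $c_j$ defines real and imaginary parts $\operatorname{Re}_j,\operatorname{Im}_j$ on $K$ and on $\kappa$. On $\kappa$ we have $c_1=c_2$ and $c_3=c_4$. For a semialgebraic set $E\subset\mathbb C$, write $z\in_jE$ if $(\operatorname{Re}_jz,\operatorname{Im}_jz)$ satisfies the conditions defining $E$. By Tarski's principle, (1) and Lemma 1 hold for each $j$, in $K$ and in $\kappa$. If $E$ is open, it is a finite union of sets given by strict inequalities [5], so
$$\operatorname{res}z\in_jE\ \Longrightarrow\ z\in_jE. \tag{4}$$

Let $\Gamma$ be the group of products of an even number of the $c_j$. It is generated by $c_1c_2$ and $c_1c_3$, and its fixed field is $K_1(i)$. A finite set $Y\subset K$ is *balanced* if it is $\Gamma$-invariant, that is, if $c_jY$ does not depend on $j$.

**Lemma 4** *Let $Y$ be balanced, and let $\epsilon_1=\epsilon_2$ and $\epsilon_3=\epsilon_4$ be signs. If $\epsilon_j\operatorname{Im}_jy>0$ on $Y$ for $j=1,2,3$, then this also holds for $j=4$.*

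**Proof** The leading principal minors $\Delta_l$ of the Hermite matrix of $\prod_{y\in Y}(s-y)$ lie in $K_1$. By Hermite's theorem [13], the $j$th condition says that $\epsilon_j^l\Delta_l>0$ in $R_j$ for all $l$. Apply (3). □

We now fix a balanced set $\Lambda$ such that
$$z\in_j\mathcal D\quad\text{for all } z\in\Lambda,\ j=1,2,3, \tag{5}$$
and a point $\lambda\in\Lambda$. Our goal is $\lambda\in_4\mathcal D$.

Since $\mathcal D$ is bounded, points of $\Lambda$ have residues. By (4), these lie in $\operatorname{cl}\mathcal D$ for each $j$. If $\operatorname{res}\lambda\in_3\mathcal D$, the goal follows from (4). So assume $\operatorname{res}\lambda\in_3\partial\mathcal D$.

### 4.3 Zeros near a Generic Boundary Point

**Lemma 5** *If $\operatorname{res}\lambda\notin\mathbb C$, then $\lambda\in_4\mathcal D$.*

**Proof** Put $a_n=(c_1c_3)^n\operatorname{res}\lambda$ and $b_n=c_3a_n=c_1a_{n+1}$. The $a_n$ are residues of points of $\Lambda$. They form a periodic sequence, and all are transcendental over $\mathbb C$. We claim that for all $n$ and $j$,
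$$a_n\in_j\partial\mathcal D,\qquad f(a_n,c_ja_{n+1})=0. \tag{6}$$
If $a_n\in_3\partial\mathcal D$, then $0=f(a_n,b_n)=f(a_n,c_1a_{n+1})$. Lemma 1 gives $a_n,a_{n+1}\in_1\partial\mathcal D$. Then $0=f(a_{n+1},b_n)=f(a_{n+1},c_3a_n)$, and Lemma 1 gives $a_{n+1}\in_3\partial\mathcal D$. Induction and the symmetry of the mirror relation prove (6).

The field $L\subset\kappa$ generated over $\mathbb C$ by the $a_n,b_n$ therefore has transcendence degree one. On $L$, the maps $c_1,c_3$ generate a finite group. So some $\eta\in L\setminus\mathbb C$ is fixed by both.

Let $\xi\in K$ have residue $\eta$. The valuation is trivial on the algebraic closure of $\mathbb C(\xi)$. Hence there is a unique $\mathbb C$-embedding $a\mapsto a(\xi)$ of $L$ in $K$ with $\operatorname{res}a(\xi)=a$ and $\eta(\xi)=\xi$. The same argument with $a_n$ in place of $\eta$ shows that each point with residue $a_n$ equals $a_n(\xi)$ for a unique $\xi$. Uniqueness also gives
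$$c_j\big(a(\xi)\big)=(c_ja)(c_j\xi). \tag{7}$$

Let $a=a_n$, $b=c_ja$ and $z=a(\xi)$. Since $f(a,b)=0$,
$$f(z,c_jz)=f\big(a(\xi),b(c_j\xi)\big)-f\big(a(c_j\xi),b(c_j\xi)\big)=u\,(\xi-c_j\xi).$$
Here $\operatorname{res}u=f_z(a,b)\,da/d\eta$, by Taylor expansion of $f$ and of the irreducible equation linking $a$ and $\eta$. This residue is non-zero, because $f_z$ has only finitely many zeros on $X$.

Near all but finitely many boundary points, $\mathcal D$ is given by $P>0$ or by $P<0$. Applying (4) to the two open sets where these descriptions hold, we obtain signs with $\epsilon_{n,1}=\epsilon_{n,2}$ and $\epsilon_{n,3}=\epsilon_{n,4}$ such that
$$a_n(\xi)\in_j\mathcal D\iff\epsilon_{n,j}\operatorname{Im}_j\xi>0.$$
By (6) and (7), $a_n(\xi)$ and $a_{n+1}(c_j\xi)$ are mirror images for $c_j$. If $\epsilon_{n+1,j}=-\epsilon_{n,j}$, both would lie in $\mathcal D$ for a suitable $\xi$. So $\epsilon_{n,j}$ does not depend on $n$.

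By (7), the set $\{\xi: a_n(\xi)\in\Lambda\text{ for some }n\}$ is balanced. Lemma 4 applied to it finishes the proof. □

### 4.4 Zeros near a Fixed Boundary Point

Now let $\operatorname{res}\lambda\in\mathbb C$ be a boundary point that is not a pinch point. It may be a corner or a cusp. Translate it to $0$, and replace $\Lambda$ by its balanced subset of points with $|z|<1$.

#### 4.4.1 Preliminaries

An edge $\gamma$ tangent to the real axis has a Puiseux parametrization
$$\phi_\gamma(t)=\epsilon_\gamma t^k+ig_\gamma(t),\qquad t>0.$$
Here $\epsilon_\gamma=\pm1$ and $g_\gamma$ is a real algebraic power series of order greater than $k$. We use the same $k$ for both edges. The identity $f(\phi_\gamma(t),\phi_\gamma^\#(t))=0$ holds as an identity of power series.

Since $K$ is henselian, algebraic power series can be evaluated at any $t\in K$ with $|t|<1$, consistently with the corresponding semialgebraic functions on each $R_j$. A series of order $l$ has value $|t|^l$, which depends only on $|t|$. If $t'\approx t$, then
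$$|g_\gamma(t')-g_\gamma(t)|\le|t|^k|t'-t|=|t|\,|t'^k-t^k|. \tag{8}$$

The interior angle $\theta$ of $\mathcal D$ at $0$ is at most $\pi$. Otherwise, for small real $t>0$, the mirror images $\phi_\gamma(te^{\pm i\pi/k})=-\epsilon_\gamma t^k+O(t^{k+1})$ would both lie in $\mathcal D$.

Fix an edge. Rotate so that its tangent line is the real axis and the tangent sector of $\mathcal D$ lies in the closed upper half-plane. Call $z$, with $0<|z|<1$, *$j$-flat* if $c_jz\approx z$, that is, if $\operatorname{Im}_jz=o(|z|)$. For $l\le3$, each $z\in\Lambda$ is $l$-flat or has $\operatorname{Im}_lz>0$.

On $\Lambda$, flatness does not depend on $j$. To see this, let $z$ be $j$-flat, let $l\le3$, and put $z'=c_lc_jz\in\Lambda$. Then
$$\operatorname{Im}_lz+\operatorname{Im}_lz'=\operatorname{Im}_l(z-c_jz)=o(|z|).$$
Each term on the left is positive or $o(|z|)$, so both are $o(|z|)$. Flatness for $l=1,2,3$ in turn gives flatness for $c_4=c_3c_1c_2$.

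The flat points of $\Lambda$ thus form a balanced set, and so do the others. By Lemma 4, the others satisfy $\operatorname{Im}_4z>0$. If $\lambda$ is flat for neither edge, then $\theta>0$, and for $j=4$ the point $\lambda$ lies in the tangent sector and is not flat. Hence $\lambda\in_4\mathcal D$.

We may therefore assume that $\lambda$ is flat. From now on we consider only edges tangent to the real axis. There is one if $0<\theta<\pi$, and there are two otherwise. Put $\sigma_\gamma=1$ if $\mathcal D$ lies above $\gamma$, and $\sigma_\gamma=-1$ if it lies below. An edge is *$j$-active* at a flat point $z$ if $\epsilon_\gamma\operatorname{Re}_jz>0$. Its *height* function is then
$$h_j^\gamma(z)=\sigma_\gamma\Big(\operatorname{Im}_jz-g_\gamma\big((\epsilon_\gamma\operatorname{Re}_jz)^{1/k}\big)\Big),$$
with the positive root in $R_j$. We have $z\in_j\mathcal D$ if and only if some edge is active and all active heights are positive. Two edges can be active together only if $\theta=0$.

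If $|e|\le r<|z|$ and $r>0$, then $z+e$ is flat and has the same active edges as $z$. By (8),
$$h_j^\gamma(z+e)=h_j^\gamma(z)+\sigma_\gamma\operatorname{Im}_je+o(r). \tag{9}$$

#### 4.4.2 Comparison of the Conjugations

**Lemma 6** *Let $z,z'\in_j\mathcal D$ be flat, with $|z-z'|\le r<|z|$ and $r>0$. Suppose that $z=\phi_\beta(t)+o(r)$ and $c_jz'=\phi_\beta^\#(t)+o(r)$ for some edge $\beta$ and some $t\in K$ with $|t|<1$. Then $h_j^\gamma(z)$ and $h_j^\gamma(z')$ are both $o(r)$ for some active $\gamma$. In particular, $\operatorname{Im}_j(z-z')=o(r)$.*

**Proof** Put $e=\frac i2\operatorname{Im}_j(z'-z)$, and choose $t'\approx t$ with $\epsilon_\beta t'^k=\epsilon_\beta t^k+e$. The points
$$\phi_\beta(t')=z+e+o(r),\qquad c_j\phi_\beta^\#(t')=z'-e+o(r)$$
are mirror images. By (9), both have heights $\frac12\big(h_j^\gamma(z)+h_j^\gamma(z')\big)+o(r)$. They do not both lie in $\mathcal D$, so one of these sums of positive terms is $o(r)$. The last assertion follows from (9). □

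**Lemma 7** *If $z\in\Lambda$ is flat, $j,l\le3$, and $\gamma$ is $j$-active, then $|c_lz-c_jz|\le|h_j^\gamma(z)|$.*

**Proof** Suppose that $r=|c_lz-c_jz|$ is larger. By flatness, $r<|z|$. The sequence $z_n=(c_lc_j)^nz$ in $\Lambda$ is periodic, with $c_lz_{n+1}=c_jz_n$ and $|z_{n+1}-z_n|=r$.

Assume that $z_n$ has a $j$-height that is $o(r)$, as $z_0$ does. Then $z_n=\phi_\beta(t)+o(r)$ and $c_jz_n=\phi_\beta^\#(t)+o(r)$ for some $\beta,t$. So Lemma 6 applies to $(z_n,z_{n+1})$ with index $l$, and $z_{n+1}$ has an $l$-height that is $o(r)$. Lemma 6 now applies to $(z_{n+1},z_n)$ with index $j$, and $z_{n+1}$ has a $j$-height that is $o(r)$.

By induction, $\operatorname{Im}_lz_n$ and $\operatorname{Im}_jz_n$ are independent of $n$ up to $o(r)$. The same is then true of
$$z_{n+1}-z_n=2i(\operatorname{Im}_lz_{n+1}-\operatorname{Im}_jz_n).$$
Summing over a period gives $z_1-z_0=o(r)$, a contradiction. □

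#### 4.4.3 The Fourth Conjugation

**Lemma 8** *If $\operatorname{res}\lambda\in\mathbb C$ is not a pinch point, then $\lambda\in_4\mathcal D$.*

**Proof** By Section 4.4.1, we may assume that $\lambda$ is flat.

*Step 1: a common real point.* Let $\delta<|\lambda|$ be the diameter of the orbit $\Gamma\lambda$, measured by the valuation. For each $z$ in the orbit, $\delta$ is the larger of the displacements of $z$ under the two generators of $\Gamma$. By Lemma 7, all active heights of $z$ for $j\le3$ have value at least $\delta$.

The mean of the orbit is $z_*=x+iy$ with $x,y\in K_1$. If $\delta=0$, it equals $\lambda$. Otherwise we average (9) over the orbit. In both cases, the active heights of $z_*$ for $j\le3$ are positive and have value at least $\delta$.

Let $t_j\in R_j$ be positive with $t_j^k=\pm x$. The $t_j$ differ by roots of unity, and (2) gives
$$t_2=\omega t_1,\qquad t_4=\omega t_3,\qquad\omega=\chi(|t_1|)^{-1}.$$
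For $j$-active $\gamma$, put $u_j^\gamma=y-g_\gamma(t_j)$, so that $h_j^\gamma(z_*)=\sigma_\gamma u_j^\gamma$.

*Step 2: the nearest branch.* Let $r$ be the least value of the elements $u=y-g_\beta(t)$, over all edges $\beta$ and all $t\in K$ with $\epsilon_\beta t^k=x$. Then $r<|z_*|$. Also $r>0$, because $z_*$ is not its own mirror image.

Take such a $u$ with $|u|=r$, and let $j\le3$. The points $z_*-iu$ and $z_*-i\,c_ju$ are mirror images, and both have heights $\sigma_\gamma(u_j^\gamma-\operatorname{Re}_ju)+o(r)$. One of these heights is not positive. Hence some $j$-active $\gamma$ satisfies
$$|u_j^\gamma|=r,\qquad\operatorname{Re}_j\operatorname{res}(u/u_j^\gamma)\ge1. \tag{10}$$
In particular, $\delta\le r$.

For $j=1,2$, let $u_j$ be the $u_j^\gamma$ of smallest height. It has value $r$. Put $q=\operatorname{res}(u_2/u_1)$. By (10), $(\operatorname{Re}_1q)^2\ge1$ and $(\operatorname{Re}_1q^{-1})^2\ge1$, which forces $q=\pm1$.

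Apply (10) once more, with $j=1$ and $u=u_2$. The residue occurring there equals $\pm\operatorname{res}(u_1/u_1^\gamma)$, which lies in $[-1,1]$. So it equals $1$. We have found edges $\gamma,\gamma'$ with
$$u_1^\gamma\approx u_2^{\gamma'},\qquad|u_1^\gamma|=r,\qquad\chi(r)=\sigma_\gamma\sigma_{\gamma'}, \tag{11}$$
where the last equality follows from (2).

*Step 3: transfer to $j=3,4$.* Let $\beta$ be $3$-active with $|u_3^\beta|=r$. By (10), there is at least one such edge. Let $\beta'=\beta$ if $\gamma=\gamma'$, and let $\beta'$ be the other edge if $\gamma\neq\gamma'$. Then $\sigma_\beta\sigma_{\beta'}=\chi(r)$. Applying (3) to $x$ shows that $\beta'$ is $4$-active. We claim that
$$u_4^{\beta'}=u_3^\beta+o(r). \tag{12}$$

Suppose first that $\gamma\ne\gamma'$. By (11), the series $g_\gamma(t)-g_{\gamma'}(\omega t)$ is $o(r)$ whenever $|t|=|t_1|$. Conjugate its coefficients and replace $t$ by $\omega t$. This shows the same for $g_\gamma(\omega t)-g_{\gamma'}(t)$. Taking $t=t_3$ gives (12) for either choice of $\beta$.

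Suppose next that $\gamma=\gamma'$, so that $\chi(r)=1$. Write $t_3=\omega't_1$. The series $g_\beta(\omega't)-g_\gamma(t)$ has value at most $r$ at $t_1$, hence also at $t_2$. Together with (11), this gives $|g_\beta(\omega t_3)-g_\beta(t_3)|\le r$. Equality would mean $r=|t_1|^l$ for an exponent $l$ with $\omega^l\ne1$. But then $\omega^{-l}=\chi(r)=1$, a contradiction. So (12) holds.

*Step 4: return to $\lambda$.* Put $e=\lambda-z_*$, so that $|e|\le r$. Since $\chi(r)^2=1$, we have $\tau e=e+o(r)$, and hence $\operatorname{Im}_4e=\operatorname{Im}_3e+o(r)$. By (9) and (12),
$$h_4^{\beta'}(\lambda)=\chi(r)\,h_3^\beta(\lambda)+o(r).$$
Here $|h_3^\beta(\lambda)|=r$, by (9) if $\delta<r$ and by Step 1 if $\delta=r$. Rule (2) now gives $h_4^{\beta'}(\lambda)>0$.

This covers every $4$-active edge, unless $\theta=0$ and the second $3$-height of $\lambda$ has value greater than $r$. In that case, consider the sum of the two heights, which is the width of the cusp. It is positive for each $j$. Being a power series in a parameter of value $|t_1|$, it has the same value for $j=3$ and $j=4$, and this value exceeds $r$. Since $|h_4^{\beta'}(\lambda)|=r$, the second $4$-height is positive too. □

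### 4.5 Main Result

**Theorem 1** *For a region $\mathcal D$ without pinch points, the following are equivalent.*

1. *$\mathcal D$ is mirror-free.*
2. *For every $m\ge1$, there is a criterion in degree $m$ consisting of $2m$ strict inequalities.*
3. *The $\mathcal D$-stable monic complex quadratics form the solution set of finitely many simultaneous polynomial inequalities, strict or not.*

**Proof** Statement 2 implies statement 3, which implies statement 1 by Lemma 2.

Assume statement 1, with $\mathcal D$ bounded. Let $S\subset\mathbb R^{2m}$ be the open set of monic stable polynomials of degree $m$. In terms of the zeros $\lambda_1,\dots,\lambda_m$, the product $\prod_{j,l}f(\lambda_j,\bar\lambda_l)$ is a real polynomial on $\mathbb R^{2m}$. It vanishes on the boundary of $S$ and nowhere on $S$.

Suppose that three orderings of a four-element fan lie in $S$. The underlying point is a monic polynomial over $K_0(i)$. Its zero set $\Lambda\subset K$ is balanced and satisfies (5). By (4) and Lemmas 5 and 8, the fourth ordering also lies in $S$.

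Fact A gives $2m$ inequalities $g>0$ defining $S$. For non-monic $p$, use $(p_m\bar p_m)^Ng(p/p_m)>0$, with $N$ so large that the left side is a polynomial vanishing at $p_m=0$. □

**Corollary 1** *Let $\mathcal D$ have no pinch points, and let $nd\ge2$. Then $\mathcal D$-stability of complex $n\times n$ polynomial matrices of degree $d$ is equivalent to a finite system of polynomial inequalities in their coefficients if and only if $\mathcal D$ is mirror-free. In that case, $2nd$ inequalities suffice.*

**Proof** For sufficiency, apply Theorem 1 to $\det A(s)$. For necessity, restrict to a family whose determinant is an arbitrary monic quadratic times a fixed stable polynomial. Diagonal matrices provide one if $d\ge2$, and pencils with a companion block do if $d=1$. □

**Corollary 2** *An arbitrary region $\mathcal D$ has criteria in all degrees if and only if it is mirror-free and each pinch point lies in an open disk $B$ of the sphere such that $\mathcal D\cap B$ has criteria in all degrees.*

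**Proof** Necessity follows from Lemma 2 and the Schur–Cohn criterion for $B$. For sufficiency, the only new case is that $\operatorname{res}\lambda$ is a pinch point. The points of $\Lambda$ with this residue are the zeros of a polynomial over $K_1(i)$. It satisfies the criterion for $\mathcal D\cap B$ when $j=1,2,3$, and hence, by (3), when $j=4$. □

**Remark 1** If $\mathcal D$ is symmetric about the real axis, the classification is the same for real polynomials. Indeed, a criterion for real quartics, applied to $pp^\#$, gives one for complex quadratics $p$.

### 4.6 Non-Singular Boundaries

Call $\mathcal D$ *non-singular* if it is bounded and the gradient of $P$ does not vanish on $\partial\mathcal D$. The next result is proved in the Appendix.

**Theorem 2** *For a non-singular mirror-free region, the least number of strict inequalities forming a criterion in degree $m$ is $m$ or $m+1$.*

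When (1) holds strictly, the composite test of [11] can be made to work by introducing a multiplier.

**Theorem 3** *Let $\mathcal D$ be non-singular. Suppose that the only pairs of mirror images in $\operatorname{cl}\mathcal D$ are the pairs $(z,z)$ with $z\in\partial\mathcal D$. Then there are polynomials $q(z)$ and $M(z,w)$, and finitely many closed disks of the sphere, with the following property. A monic polynomial of any degree $m$, with zeros $\lambda_1,\dots,\lambda_m$, is $\mathcal D$-stable if and only if it has no zero in these disks and all $m^2+1$ coefficients of the real polynomial*
$$\prod_{j,l=1}^m\Big(q(\lambda_j)\overline{q(\lambda_l)}\,\zeta+(Mf)(\lambda_j,\bar\lambda_l)\Big) \tag{13}$$
*in $\zeta$ are positive.*

The disks are handled by the Schur–Cohn test. The coefficients of (13) are polynomials of degree $O(m)$ in the coefficients of $p$ and their conjugates.

**Proof** Each component of $\mathcal D$ is bounded by disjoint analytic Jordan curves. For each such curve, let $\psi_l$ be a Riemann map from the side containing the component onto the unit disk. It extends conformally across the curve. For $z,\bar w$ near the closure of this component, define $H$ by
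$$\frac1{H(z,w)}=\sum_l\frac1{1-\psi_l(z)\psi_l^\#(w)}.$$
Put $H=1$ when $z,\bar w$ are near different components. For some $c>0$ and all $\lambda,\nu\in\mathcal D$,
$$\operatorname{Re}\frac1{H(\lambda,\bar\nu)}\ge\frac12,\qquad|H(\lambda,\bar\nu)|\ge c|\lambda-\nu|.$$
The second bound follows from $|1-a\bar b|\ge|a-b|$ in the unit disk.

On $Q=\{(\lambda,\bar\nu):\lambda,\nu\in\operatorname{cl}\mathcal D\}$, both $H$ and $f$ vanish only at the points $(z,\bar z)$ with $z\in\partial\mathcal D$. Near these points, both vanish to first order on the complexified boundary. So $H/f$ is holomorphic and non-zero near $Q$.

By Runge's theorem in each variable, approximate $H/f$ uniformly near $Q$ by $M(z,w)/(q(z)q^\#(w))$, where $q$ has no zeros near $\operatorname{cl}\mathcal D$. By symmetrizing, take $M(z,\bar z)$ real. Put
$$F=\frac{Mf}{q(z)q^\#(w)},\qquad v=\frac HF.$$
Then $v(z,\bar z)$ is real and $v$ is $C^1$-close to $1$. For any given $\varepsilon>0$, we can arrange that $|v-1|\le\varepsilon$ and $|\operatorname{Im}v(\lambda,\bar\nu)|\le\varepsilon|\lambda-\nu|$ on $Q$. For small $\varepsilon$ and $\lambda,\nu\in\mathcal D$,
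$$\operatorname{Re}\frac1{F(\lambda,\bar\nu)}\ge\frac{1-\varepsilon}2-\frac\varepsilon c>0.$$
For a stable polynomial, (13) thus has a positive leading coefficient and all its zeros in the open left half-plane. Hence all its coefficients are positive.

Conversely, positive coefficients exclude zeros $\zeta\ge0$, so $F(\lambda_j,\bar\lambda_j)>0$ for all $j$. In an open neighbourhood $V$ of $\operatorname{cl}\mathcal D$, the inequality $F(z,\bar z)>0$ defines $\mathcal D$. It remains to cover the complement of $V$ by finitely many closed disks disjoint from $\mathcal D$. □

## 5 Illustration

### 5.1 Unions Containing a Disk or a Half-Plane

Suppose that one component of $\mathcal D$ is a disk or a half-plane, and that there is another component. Reflection in the boundary of the first maps the second into the first. By Lemma 2, there is no criterion in any degree $m\ge2$.

The helicopter example of [12] uses the union of an ellipse centred at $-2$ and the half-plane $\operatorname{Re}s<-5$. The points $-2$ and $-8$ are mirror images. So for this region, the LMI test of [12] cannot be replaced by any polynomial matrix inequality in the coefficients alone.

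### 5.2 Two Ellipses

Let $E=\{x^2/a^2+y^2/b^2<1\}$ with $a,b>0$ and $a\ne b$. Let $\mathcal D=E\cup(E+\ell)$ for a large real $\ell$. Then $f(z,w)=-f_1(z,w)f_1(z-\ell,w-\ell)$, where
$$f_1(z,w)=1-\frac{(z+w)^2}{4a^2}+\frac{(z-w)^2}{4b^2}.$$
If $\lambda,\nu\in\operatorname{cl}E$ have midpoint $\mu$, then
$$\operatorname{Re}f_1(\lambda,\bar\nu)=f_1(\mu,\bar\mu)+\frac{(\operatorname{Im}(\lambda-\nu))^2}{4a^2}+\frac{(\operatorname{Re}(\lambda-\nu))^2}{4b^2}.$$
This is positive unless $\lambda=\nu\in\partial E$. With one point in each ellipse, $f_1=\ell^2(b^{-2}-a^{-2})/4+O(\ell)$. With both in the second, $f_1=-\ell^2/a^2+O(\ell)$. The other factor is symmetric.

Theorems 1–3 therefore apply for large $\ell$. Since $f(0,\ell)=-f_1(0,\ell)^2<0$, the polynomial $f$ does not satisfy the hypothesis of [11].

### 5.3 Convex Regions

The region $x^{2k}+y^{2k}<1$ has criteria in all degrees exactly when $k\le2$.

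For $k\ge3$, it contains the mirror images $e^{\pm i\pi/k}$. For $k=2$, write $(\lambda+\bar\nu)/2=a+ib$ and $(\lambda-\bar\nu)/2i=c+id$. Averaging the defining inequality at $\lambda$ and $\nu$ gives
$$a^4+b^4+c^4+d^4+6a^2d^2+6b^2c^2<1.$$
Hence $\operatorname{Re}\big((a+ib)^4+(c+id)^4\big)<1$, and (1) holds.

### 5.4 Pinch Points

The hypothesis on pinch points in Theorem 1 cannot be dropped. Let $\mathcal D$ consist of the $z\ne0$ with argument in
$$(0,\,0.1)\cup(\pi,\,\pi+0.1)\cup(1,\,1.1).$$
Reflection in each of the four boundary lines maps $\mathcal D$ off itself, so $\mathcal D$ is mirror-free.

If a non-zero polynomial is non-negative on $\mathcal D$, its lowest homogeneous part has even degree, because the first two sectors are opposite. So any finite system that holds on $\mathcal D$ also holds at some points opposite the third sector. There is no criterion even in degree one.

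## 6 Conclusion

For semialgebraic regions bounded by disjoint Jordan curves, one geometric condition decides whether a Routh–Hurwitz type criterion exists: the region must contain no pair of mirror images. The same condition governs polynomial matrices. It also shows that some regions handled by LMI methods admit no such criterion.

Two questions remain open here. First, Theorems 1 and 2 give no bound on the degrees of the inequalities, and we obtain degree $O(m)$ only under the hypotheses of Theorem 3. Second, Corollary 2 reduces the general case to neighbourhoods of the pinch points, but does not describe geometrically which pinch points are admissible.

## Appendix

We prove Theorem 2.

*Lower bound.* Take a monic polynomial with $m$ distinct zeros on $\partial\mathcal D$. Near it there are real analytic coordinates $\eta_1,\dots,\eta_{2m}$ in which stability reads $\eta_1>0,\dots,\eta_m>0$. Consider the $2^m$ curves $\eta_l=\pm t^{N^l}$, with the sign $+$ for $l>m$. For large $N$ and small $t>0$, each of finitely many non-zero analytic functions has, on all these curves, the sign of one fixed term of its Taylor series. A strict inequality thus imposes one affine equation modulo $2$ on the $m$ signs. Exactly one sign vector is stable, so at least $m$ inequalities are needed.

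*Upper bound.* We use the last part of Fact A, with $S$ as in the proof of Theorem 1. Let $\mathcal F$ be a finite fan with an element $\alpha$ in $S$. By Fact B, the set $\mathcal F'$ of its elements with the same residue ordering as $\alpha$ is either $\mathcal F$ or half of it. As in Lemma 3, let the involution $c$ induce $\alpha$. The $\tau\in T$ for which $c\tau$ induces an element of $\mathcal F'$ form a subgroup $T'$. The elements of $\mathcal F'$ correspond to the elements of a finite quotient of $T'$.

By (4), zeros with residue in $\mathcal D$ are stable for every $\tau$. Consider the zeros $z$ with a given residue $a$ on the boundary. By Hensel's lemma, $f(z,\cdot)$ has a unique zero $w$ with residue $ca$. One of the functions $z+w$ and $i(z-w)$ is a local coordinate on $X$ at $(a,ca)$. Call it $\psi$.

For $c'=c\tau$, both $(z,w)$ and $(c'w,c'z)$ lie on $X$. Hence $f(z,c'z)$ and $\psi-c'\psi$ are each equal to $z-c'w$ times a unit whose residue depends only on $a$. After a choice of sign for $\psi$, the zero $z$ is therefore stable for $c'$ exactly when $\psi$ has positive imaginary part for $c'$.

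The values of $\psi$ at these zeros form a $T$-invariant set, so the corresponding Hermite minors are fixed by every $c\tau$. Over all residues $a$, we obtain at most $m$ minors $\Delta$, all positive for $c$. Stability for $c\tau$ says that $\tau\sqrt\Delta=\sqrt\Delta$ for each of them. This defines a subgroup of index at most $2^m$ in $T'$. Thus at least the fraction $2^{-m-1}$ of $\mathcal F$ lies in $S$, and $m+1$ inequalities suffice. □
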